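# Mitigating unlucky samples: Model-agnostic amplification, risk monotonization, and sharp thresholds with surrogate data

Claude

*Autonomous unpublished manuscript*

## 1 Motivation and summary of contributions

High-dimensional theory describes a prediction procedure by its *risk profile*, the nonrandom limit of its conditional risk when the feature size $p$ and the sample size $n$ grow proportionally. Patil, Kuchibhotla, Wei and Rinaldo [1] showed that subsampling and cross-validation replace such a profile by its monotone envelope; see [2, 3] for developments involving bagging. In [1] the profile is assumed to exist, and this has to be verified one estimator at a time. For a generic procedure it need not exist, since a single observation can change the risk by a constant.

The classical way to remove dependence on a lucky sample is to train on independent samples and validate [4]. This multiplies the sample size, and hence changes the aspect ratio $p/n$ under study. So we ask: *if an arbitrary procedure reaches a given risk on one dataset in a hundred, can that risk be reached on ninety-nine in a hundred, efficiently and with almost the same number of labeled observations?*

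We show that it can, provided the learner can sample from a *surrogate* distribution that dominates the data distribution up to a polynomial factor. Unlabeled covariates with random labels provide a surrogate in classification and in regression with continuous noise. The method is to subsample, overwrite about one observation per subsample by a surrogate draw, and cross-validate. Given a surrogate, we prove the following.

- **Optimal amplification** (Section 2). Any constant success probability can be raised to any other using an arbitrarily small fixed fraction of extra labeled data and polynomially many fits. The base procedure need only succeed at the distribution at hand. A black-box lower bound matches the logarithm of the number of fits up to an absolute constant, in the parameter range of Theorem 2.
- **Monotonization without a profile** (Section 3). Under the loss conditions of [1], any procedure with a bounded lower risk quantile can be turned, with polynomially many fits, into a randomized predictor whose risk stays close to a nonrandom, monotone curve.
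- **Sharp thresholds** (Section 4). For bounded losses, the best worst-case risk attainable in polynomial time is the same at every confidence level, outside a countable set of aspect ratios. Without a time limit and at fixed accuracy, the transition takes $O(\sqrt n)$ observations when the domination factor is bounded.

Without a surrogate, the sharp threshold statement is false.

**Related work.** The conversion of Aden-Ali et al. [5] yields high-probability bounds from worst-case leave-one-out bounds, at a constant-factor cost. The monotone wrappers of Mhammedi [6] and Bousquet et al. [7] address monotonicity, not the attainment of a lower quantile of the base risk. The former uses PAC-Bayes bounds. The latter gives exact monotonicity of the expected classification error, and competes with the base procedure on a constant fraction of the data.

The closest tool to ours is reverse hypercontractivity on general product spaces, due to Mossel, Oleszkiewicz and Sen [8]. Liu, van Handel and Verdú [9] used it to sharpen the blowing-up method [10] for strong converses, and we borrow their use of negative moments and tensorization. Those inequalities resample a fraction $\tau$ of the coordinates and have an exponent of order $1/\tau$, which here leads to a number of fits exponential in $\sqrt n$. Our main technical result is that adding deletions makes the exponent *logarithmic* in $1/\tau$.

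The idea that only a few insertions should be needed is suggested by Talagrand's one-sided concentration inequalities [11], and by the Friedgut–Bourgain principle that coarse thresholds have local causes [12]. Computational concentration of measure [13] needs fresh draws from the true distribution, which the learner lacks. Sample amplification [14] needs fabricated data that look genuine, which ours need not.

## 2 General amplification by perturbed subsampling

Let $\mathcal D_n=(Z_1,\dots,Z_n)$ consist of i.i.d. observations $Z_i=(X_i,Y_i)\in\mathcal Z$ with law $P$. For a nonnegative loss $\ell$, let $R(f)$ be the expected loss of a fitted predictor $f$ on a fresh draw from $P$. The base procedure $\widetilde f$ may be randomized, and returns a default predictor on the empty dataset. All maps are assumed measurable. We write $P\le\Lambda Q$ if $P(A)\le\Lambda Q(A)$ for every event $A$.

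A *perturbed subsample* $\mathcal D^*$ of size $m$ and rate $\tau$ is formed in two steps:

1. Draw $m$ observations from $\mathcal D_n$ without replacement, in random order.
2. Replace each of them, independently with probability $\tau$, by a fresh draw from $Q$.

**Theorem 1.** *Let $P\le\Lambda Q$, $\eta,\tau\in(0,1/2]$, $m\le(1-\eta)n$ and $\varepsilon,\delta\in(0,1)$. Put*
$$
b=\frac{2+4\log(1+12\Lambda\eta/\tau)}{\eta}.
$$
*For every $a:\mathcal Z^m\to[0,1]$ with $\mathbb E\,a(\mathcal D_m)\ge\varepsilon$, with probability at least $1-\delta/2$,*
$$
\mathbb E[a(\mathcal D^*)\mid\mathcal D_n]\ \ge\ \tfrac14\,e^{-2m\tau}(\varepsilon\delta/16)^{b}. \tag{1}
$$
*In particular, suppose $\mathbb P\{R(\widetilde f(\mathcal D_m))\le r\}\ge\varepsilon$, and fit $\widetilde f$ on*
$$
M=\big\lceil 4e^{2m\tau}(16/(\varepsilon\delta))^{b}\log(2/\delta)\big\rceil \tag{2}
$$
*conditionally independent perturbed subsamples of $\mathcal D_n$. With probability at least $1-\delta$, one of the fits has risk at most $r$.*

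**Remarks:** (1) With $\tau=1/(m+2)$, a subsample contains less than one surrogate draw on average. For fixed $\varepsilon,\delta,\eta$, the number $M$ is then polynomial in $\Lambda$ and $m$. For a loss in $[0,1]$, a validation set of size $O(\log(M/\delta)/t^2)$ finds a fit with risk at most $r+t$.

(2) Plain subsampling is not enough. Suppose $\widetilde f$ succeeds exactly when its input contains a point from a set of probability $1/m$. It succeeds on $\mathcal D_m$ with probability at least $1-1/e$, yet with probability $(1-1/m)^n$ it fails on every subsample of $\mathcal D_n$.

(3) Let $L=\log(1/(\varepsilon\delta))$ and suppose $1\le L\le\eta^2m$. The choice $\tau=L/(2\eta m)$ gives, for an absolute constant $C$,
$$
\log M\le C\,\frac L\eta\,\log\frac{e\Lambda\eta^2m}{L}. \tag{3}
$$

The next result shows that (3) has the right dependence on all its parameters. A *wrapper* is any randomized method that sees $\mathcal D_n$, knows $Q$, and calls $\widetilde f$ adaptively on datasets of its choice. It has no other access to $\widetilde f$, and its computation is unrestricted.

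**Theorem 2.** *Let $\Lambda\ge2$ be an integer, $\eta=1-m/n\in(0,1/2]$ and $\varepsilon,\delta\le1/8$. Suppose $L=\log(1/(\varepsilon\delta))$ satisfies $64\le L\le\eta^2m$. There is a family of classification problems with $0$–$1$ loss and a common $Q$ with $P\le\Lambda Q$, for which the following holds. For every wrapper making at most*
$$
(16\Lambda\eta^2m/L)^{L/(256\eta)}
$$
*calls, there are a $P$ in the family and an $\widetilde f$ with $\mathbb P\{R(\widetilde f(\mathcal D_m))=0\}\ge\varepsilon$ such that, with probability greater than $\delta$, the wrapper's output and all its fits have risk above $1/4$.*

## 3 Risk monotonization without a deterministic profile

Now let $P$, $Q$ and $\widetilde f$ depend on $p$. Approximate domination suffices.

**Condition (Q).** The learner can sample from $Q$ and knows a number $\Lambda\le p^{O(1)}$. Some law $P_0\le\Lambda Q$ is within total variation distance $o(1/p)$ of $P$.

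If the covariate law $P_X$ can be simulated, or unlabeled covariates are available, then (Q) holds in both of the following cases.

- The response takes values in a known set of size $\Lambda\le p^{O(1)}$. Let $Q$ be the product of $P_X$ and the uniform law on that set.
- The response is real, its conditional density is at most $p^c$, and $\mathbb E|Y|\le p^c$, for a known $c$. Let $Q=P_X\otimes\mathrm{Unif}[-p^{c+2},p^{c+2}]$, and let $P_0$ be $P$ conditioned on $|Y|\le p^{c+2}$.

Neither case needs a model for the regression function. Noiseless real responses are not covered.

The idea is to amplify repeatedly. Each round pushes the upper quantile of the risk below the lower quantile of the previous round. The fluctuation intervals of different rounds therefore do not overlap, and on average they must be short.

In detail, fix $t\in(0,1)$ and set
$$
K=\lceil1/t\rceil,\qquad \eta=\frac{t}{2K+2},\qquad \varepsilon=\delta=\frac t{4K}.
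$$
For size $m$, use the rate $\tau=1/(m+2)$ and let $M_m$ be given by (2). Define lists of predictors recursively, starting from $\mathcal L_0(\mathcal D)=\{\widetilde f(\mathcal D)\}$. To form $\mathcal L_j(\mathcal D)$, draw $M_m$ perturbed subsamples $\mathcal D^*$ of $\mathcal D$ for every $0\le m\le(1-\eta)|\mathcal D|$, and pool the lists $\mathcal L_{j-1}(\mathcal D^*)$. Every step uses fresh randomness.

Put $n_{K+1}=n$ and $n_j=\lfloor(1-\eta)n_{j+1}\rfloor$ for $0\le j\le K$. For $1\le j\le K$, select $\widehat f_j$ from $\mathcal L_j(\mathcal D_{n_j})$ by the median-of-means cross-validation of [1] on the last $n-n_K$ observations. At each test point, $\widetilde f^{\rm mon}$ predicts with one of $\widehat f_1,\dots,\widehat f_K$ chosen uniformly at random. Thus $R(\widetilde f^{\rm mon})=K^{-1}\sum_jR(\widehat f_j)$.

Following [1], let $\widehat\sigma$ and $\widehat\kappa$ be the maxima of $\|\ell(Y,f(X))\|_{L_2(P)}$ and $\|\ell(Y,f(X))\|_{L_2(P)}/R(f)$ over the listed predictors. Our benchmark is the best *lower* $t$-quantile of the base risk over smaller sample sizes:
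$$
B_n=\min_{m\le(1-t)n}\ \inf\big\{r:\mathbb P\{R(\widetilde f(\mathcal D_m))\le r\}\ge t\big\}.
$$

**Theorem 3.** *Fix $t\in(0,1)$ and assume (Q). For each $p$ there is a nonrandom, non-increasing function $n\mapsto R^{\rm det}_p(n)$ with the following property. Let $n,p\to\infty$ with $p/n\to\gamma\in(0,\infty)$. Suppose that $B_n=O(1)$, and that $\widehat\sigma$ or $\widehat\kappa$ is bounded in probability. Then, for all large $p$, $R_p^{\rm det}(n)\le B_n$ and*
$$
\mathbb P\Big\{0\le R(\widetilde f^{\rm mon}(\mathcal D_n))-R_p^{\rm det}(n)\le t(B_n+1)\Big\}\ge1-t .
$$
*The number of fits is polynomial in $p$, with a degree depending on $t$ and on the exponent in (Q).*

**Remarks:** (1) The deterministic curve is now a conclusion. For bounded losses, the conditions on $B_n$ and $\widehat\sigma$ are automatic, so nothing is assumed about $\widetilde f$. We do not claim that $R_p^{\rm det}$ converges in $p$, because the problems at different $p$ may be unrelated.

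(2) If $\widetilde f$ does have a profile $R^{\rm det}(\cdot;\widetilde f)$, then $\limsup B_n\le\inf_{\zeta\ge\gamma/(1-t)}R^{\rm det}(\zeta;\widetilde f)$. Up to the slack $t$, this is the envelope in [1].

(3) If a nonrandomized predictor is required, one can draw the index $j$ once and use $\widehat f_j$ at all sample sizes. By (9) below and Markov's inequality, its risk is within $\sqrt t\,B_n+t$ of a monotone curve determined by $j$, with probability at least $1-t-\sqrt t$.

## 4 Sharp thresholds in high dimensions

We next turn from a given procedure to the best possible one. Let $\mathcal P_p$ be a family of distributions satisfying (Q) uniformly, and let the loss take values in $[0,1]$. Call a procedure *efficient* if fitting it and evaluating its output take time polynomial in $n$ and $p$. Draws from $Q$ and evaluations of $\ell$ have unit cost. Define
$$
V_\varepsilon(\gamma)=\inf\Big\{r:\ \text{some efficient }\widetilde f\text{ has }\inf_{P\in\mathcal P_p}\mathbb P\{R(\widetilde f(\mathcal D_{\lfloor p/\gamma\rfloor}))\le r\}\ge\varepsilon\text{ for all large }p\Big\}.
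$$

**Theorem 4.** *In this setting, $V_{\varepsilon'}(\gamma')\le V_\varepsilon(\gamma)$ for all $\varepsilon,\varepsilon'\in(0,1)$ and all $0<\gamma'<\gamma$. Hence $V:=V_{1/2}$ is non-decreasing, and at each of its continuity points $V_\varepsilon=V$ for every $\varepsilon$. For every $r$, the threshold $\sup\{\gamma:V_\varepsilon(\gamma)<r\}$ does not depend on $\varepsilon$.*

**Remarks:** (1) This is a zero–one law for efficient learning, and it uses no hardness assumption. At a continuity point, any risk above $V(\gamma)$ is efficiently attainable with probability as close to one as desired. For any risk below $V(\gamma)$, the worst-case success probability of every efficient procedure has limit inferior zero.

(2) Suppose an efficiently implementable compact group of covariate transformations acts transitively on $\mathcal P_p$ and preserves a common $Q$. Applying a random transformation first converts average-case success under the invariant prior into worst-case success. The theorem thus also covers teacher–student models satisfying (Q), with standard Gaussian covariates and a teacher that is uniform on the sphere, on the hypercube, or on sign vectors of a given sparsity.

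(3) Condition (Q) cannot simply be dropped. Let the target be an arbitrary binary function of a uniform point in a set of size $p^2$. Let an extra covariate display its whole truth table with probability $1/p$, and be blank otherwise. Unless the table is seen, a uniformly random target forces risk $1/2-o(1)$. So $V_\varepsilon(\gamma)$ equals $0$ for $\varepsilon<1-e^{-1/\gamma}$ and $1/2$ for $\varepsilon>1-e^{-1/\gamma}$.

Without a time limit we can bound the width of the transition. For a family $\mathcal P$, let $n^*(r,\varepsilon)$ be the least positive sample size at which some procedure with access to $Q$ has risk at most $r$ with probability at least $\varepsilon$, for every $P\in\mathcal P$.

**Theorem 5.** *Suppose the loss takes values in $[0,1]$ and $P\le\Lambda Q$ for every $P\in\mathcal P$. Let $t,\varepsilon,\delta\in(0,1)$, $m=n^*(r,\varepsilon)<\infty$ and $L'=\log(e/(\varepsilon\delta))\log(e\Lambda/t)$. For an absolute constant $C$,*
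$$
n^*(r+t,1-\delta)\le m+C\Big(\frac{\sqrt{mL'}}{t}+\frac{L'}{t^2}\Big).
$$

**Remarks:** (1) The coefficient of $m$ is one, whereas independent repetition gives a coefficient of order $\log(1/\delta)/\varepsilon$. Solving for $\varepsilon$ gives an exponential strong converse, analogous to those of [9]. If $n^*(r+t,1/2)>n$, then with at most $(1-\alpha)n$ observations the worst-case probability of reaching risk $r$ is at most $C\exp\{-c\alpha^2t^2n/\log(e\Lambda/t)\}$.

(2) The order $\sqrt m$ is necessary. Let $Y=\langle\theta,X\rangle$ over $\mathbb F_2^d$, where $X$ is uniform with probability $1/2$ and zero otherwise. With $d+j$ uniform draws, $\theta$ is determined with probability at least $1-2^{-j}$. With $d-j$ uniform draws, a uniform $\theta$ remains uniform on at least $2^j$ values, and by Parseval's identity a predictor has risk at most $1/8$ for at most four of them. The central limit theorem for the number of uniform draws gives $n^*(0,0.1)\sim2d$ and $n^*(1/8,0.9)-n^*(0,0.1)\ge c\sqrt d$ for large $d$.

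## 5 Proofs

We use repeatedly that a binomial variable with an integer mean has that mean as a median [15].

### 5.1 Proof of Theorem 1

The case $m=0$ is immediate, so let $m\ge1$. Set
$$
\beta=\frac{(1-\eta)\tau}{(1-\tau)\Lambda},\qquad u_0=2\log\Big(1+\frac{12\Lambda\eta}{\tau}\Big),\qquad s=\frac1b=\frac{\eta}{2(1+u_0)} .
$$
Then $s\le\eta/2\le1/4$. Since $\beta\ge\tau/(2\Lambda)$, we also have $e^{u_0/2}\ge6\eta/\beta$.

We will spread the data over many mostly empty slots, so that subsampling acts independently on each slot. The one-slot estimate rests on a scalar inequality.

**Lemma 6.** *For all $x>0$,*
$$
F(x):=\{\eta+(1-\eta)x\}^{-s}-1+(1-\eta)(x^s-1)\le s\beta x/4 .
$$

*Proof.* Write $w=\eta+(1-\eta)x$, $u=\log x$ and $h=(1+s)\log w-(1-s)u$. Then $F(1)=0$ and
$$
F'(x)=s(1-\eta)x^{s-1}(1-e^{-h}).
$$

Suppose $u\le0$. Concavity of the logarithm gives $\log w\ge(1-\eta)u$, so $h\ge(2s-\eta-s\eta)u\ge0$. Hence $F$ is non-decreasing on $(0,1]$, and $F\le0$ there.

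Suppose $u\ge0$. Then
$$
\log w=u+\log\{1-\eta(1-e^{-u})\}\le u-\frac{\eta u}{1+u},
$$
so $h\le u\{2s-\eta/(1+u)\}$. Thus $F'\le0$ for $0\le u\le u_0$. For $u>u_0$, use $1-e^{-h}\le2su$ and $ue^{-u/4}\le4/e$ to get
$$
F'(x)\le2s^2ue^{-3u/4}\le3s^2e^{-u_0/2}\le s\beta/4 .
$$
Integrating from $1$ to $x$ finishes the proof. ∎

Let $\Omega=\mathcal Z\cup\{\bot\}$, where $\bot$ denotes an empty slot. For $\lambda\in(0,1)$, let $\nu$ be the law on $\Omega$ that draws from $P$ with probability $\lambda$ and equals $\bot$ otherwise. Define $\mu$ in the same way with $\lambda(1-\eta)$ in place of $\lambda$. Consider the positive linear operator
$$
(T\varphi)(\omega)=(1-\eta)\varphi(\omega)+\eta\varphi(\bot)+\lambda\beta\int\varphi\,dP .
$$

**Lemma 7.** *There is $\lambda_0=\lambda_0(s,\beta)>0$ such that, for all $\lambda\le\lambda_0$, all $k\ge1$, and all bounded $\varphi:\Omega^k\to[0,\infty)$ with $\int\varphi\,d\mu^k>0$,*
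$$
\int(T^{\otimes k}\varphi)^{-s}\,d\nu^k\le\Big(\int\varphi^s\,d\mu^k\Big)^{-1}. \tag{4}
$$

*Proof.* By adding a constant that decreases to zero and using monotone convergence, we may assume that $\varphi$ is bounded away from zero.

First let $k=1$. By homogeneity take $\varphi(\bot)=1$. Let $x=\varphi(Z)$ with $Z\sim P$, let $w=\eta+(1-\eta)x$, and let $y=\lambda\beta\,\mathbb Ex$. We must show that $AB\le1$, where
$$
A=(1-\lambda)(1+y)^{-s}+\lambda\,\mathbb E(w+y)^{-s},\qquad B=1+\lambda(1-\eta)\,\mathbb E(x^s-1).
$$

If $y\le1$, then $1-(1+y)^{-s}\ge2^{-5/4}sy$. For $\lambda\le1/3$, Lemma 6 gives
$$
A+B-2\le-(1-\lambda)2^{-5/4}sy+\lambda\,\mathbb EF(x)\le-\frac{sy}4+\frac{sy}4=0 .
$$
Therefore $AB\le\{(A+B)/2\}^2\le1$.

If $y>1$, then $w+y\ge(1+y)/2$, so $A\le(1+\lambda)(1+y)^{-s}$. By Jensen's inequality, $B\le1+\lambda(\mathbb Ex)^s=1+\lambda^{1-s}\beta^{-s}y^s$. Hence
$$
AB\le(1+\lambda)\big(2^{-s}+\lambda^{1-s}\beta^{-s}\big).
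$$
This is at most one once $\lambda$ is small enough in terms of $s$ and $\beta$.

For general $k$ we use induction. Write $\|g\|_{q,\nu}=(\int g^q\,d\nu)^{1/q}$, so that (4) reads $\|T^{\otimes k}\varphi\|_{-s,\nu^k}\ge\|\varphi\|_{s,\mu^k}$. Let $\psi$ be obtained by applying $T$ in the last $k-1$ coordinates of $\varphi$. Then
$$
\|T^{\otimes k}\varphi\|_{-s,\nu^k}
\ge\big\|\,\|\psi\|_{s,\mu}\big\|_{-s,\nu^{k-1}}
\ge\big\|\,\|\psi\|_{-s,\nu^{k-1}}\big\|_{s,\mu}
\ge\|\varphi\|_{s,\mu^k},
$$
where $\mu$ acts on the first coordinate in the two middle expressions. The first step is the case $k=1$. The second is concavity of the harmonic mean, applied to $\psi^s$. The third is the induction hypothesis. ∎

*Applying the lemma.* Take $k\ge n$ so large that $\lambda:=m/((1-\eta)k)\le\lambda_0$. Define $\bar a:\Omega^k\to[0,1]$ by applying $a$ to the first $m$ nonempty slots, with $\bar a=0$ if there are fewer than $m$.

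Under $\mu^k$, the number of nonempty slots is binomial with mean $m$, and their contents are i.i.d. from $P$. Hence $\int\bar a^s\,d\mu^k\ge\int\bar a\,d\mu^k\ge\varepsilon/2$. By Lemma 7,
$$
\int(T^{\otimes k}\bar a)^{-s}\,d\nu^k\le2/\varepsilon. \tag{5}
$$

Define $\rho$ by $\rho/(1-\rho)=\lambda\beta\Lambda$. Let $S$ be the following Markov kernel on $\Omega$. With probability $\rho$ it overwrites the slot by a draw from $Q$. Otherwise it empties the slot with probability $\eta$ and leaves it unchanged with probability $1-\eta$.

Since $\Lambda Q\ge P$, we have $S\ge(1-\rho)T$ as positive operators. Also $(1-\rho)^k\ge e^{-k\lambda\beta\Lambda}$ and $k\lambda\beta\Lambda=m\tau/(1-\tau)\le2m\tau$. Thus $S^{\otimes k}\bar a\ge e^{-2m\tau}T^{\otimes k}\bar a$. With $\theta=e^{-2m\tau}(\varepsilon\delta/16)^b$, Markov's inequality and (5) give
$$
\nu^k\{S^{\otimes k}\bar a<\theta\}\le\delta/8. \tag{6}
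$$

*From slots to subsamples.* Declare each of the $k$ slots occupied independently with probability $\lambda$, and let $N$ be the number occupied. As $k\lambda\le n$, we have $\mathbb P(N\le n)\ge1/2$.

Fill the occupied slots from left to right with a uniformly random permutation of $Z_1,\dots,Z_n$. If $N>n$, continue with further independent draws from $P$; these are used only in the analysis. The resulting configuration $\xi$ has law $\nu^k$. Apply $S$ independently in each slot to obtain $\xi'$.

Each slot of $\xi'$ independently holds a surrogate draw with probability $\rho$, and a genuine observation with probability $(1-\rho)\lambda(1-\eta)$. The ratio of these probabilities is $\tau/(1-\tau)$. If the row of slots were continued indefinitely, each of the first $m$ nonempty slots would therefore be a surrogate independently with probability $\tau$.

Now condition on the pattern of occupied, overwritten and emptied slots, which is independent of $\mathcal D_n$. Suppose that $N\le n$ and that $\xi'$ has at least $m$ nonempty slots. Among the first $m$ of them, the genuine entries are a uniformly random ordered sample from $\mathcal D_n$, and the surrogate entries are i.i.d. from $Q$. This is the law of $\mathcal D^*$ given the same replacement positions. Discarding the remaining patterns, we obtain
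$$
\mathbb E[a(\mathcal D^*)\mid\mathcal D_n]
\ge\mathbb E\big[\mathbf 1_{\{N\le n\}}S^{\otimes k}\bar a(\xi)\mid\mathcal D_n\big]
\ge\theta\Big(\frac12-\mathbb P\{S^{\otimes k}\bar a(\xi)<\theta\mid\mathcal D_n\}\Big).
$$
By (6) and Markov's inequality, the last conditional probability exceeds $1/4$ with probability at most $\delta/2$. This proves (1).

Finally take $a(z)=\mathbb P\{R(\widetilde f(z))\le r\}$. On the event (1), all $M$ fits fail with conditional probability at most $e^{-M\theta/4}\le\delta/2$. The same argument applies to any success event of a randomized computation on $z$. ∎

### 5.2 Proof of Theorem 2

We first record a tail bound. If $H\sim\mathrm{Bin}(N,\zeta)$ with $0<\zeta\le1/2$, and $0\le j\le N$ is an integer, then
$$
\min\{\mathbb P(H\ge j),\ \mathbb P(H\le j)\}\ge\frac14\exp\Big\{-\frac{2(j-N\zeta)^2}{N\zeta}\Big\}. \tag{7}
$$
Indeed, both events have probability at least $1/2$ under $\mathrm{Bin}(N,j/N)$. The likelihood ratio of this law to $\mathrm{Bin}(N,\zeta)$ has second moment $\{1+(j/N-\zeta)^2/(\zeta(1-\zeta))\}^N$. The Cauchy–Schwarz inequality gives (7).

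*Parameters.* Set $k=\lfloor L/(128\eta)\rfloor$, $v=\lceil k/\eta\rceil$ and $\zeta=v/m$. The hypotheses imply
$$
k\ge\max\Big\{1,\frac L{256\eta}\Big\},\qquad 2k\le v\le\frac{L}{64\eta^2}\le\frac m{64},\qquad v\le n\zeta\le v+3k .
$$
Let $h=v+4k$ if $\varepsilon\le\delta$, and $h=v$ otherwise. We claim that
$$
\mathbb P\{\mathrm{Bin}(m,\zeta)\ge h\}\ge4\varepsilon,\qquad \mathbb P\{\mathrm{Bin}(n,\zeta)\le h-k\}\ge4\delta. \tag{8}
$$
When $\varepsilon\le\delta$, the second probability is at least $1/2$. When $\delta<\varepsilon$, the first is. In each case the remaining event involves a deviation of at most $4k$ from a mean of at least $v$. By (7), its probability is at least
$$
\tfrac14e^{-32k^2/v}\ge\tfrac14e^{-L/4}\ge4e^{-L/2}\ge4\min\{\varepsilon,\delta\}.
$$
This proves (8).

*Construction.* Let $X$ be uniform on $\{1,\dots,U\}$, and let $Y=f^\star(X)\in\{1,\dots,\Lambda\}$. Take $Q$ uniform on all pairs $(x,y)$. Choose $f^\star$ uniformly at random. Independently, include each covariate value in a set $G$ with probability $\zeta$.

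The base procedure returns $f^\star$ if its input consists of $m$ distinct, correctly labeled covariates, at least $h$ of which lie in $G$. Otherwise it returns the constant $1$.

All $o(1)$ terms below refer to $U\to\infty$ and are uniform over wrappers. By (8) and the law of large numbers for $|G|/U$, with probability $1-o(1)$ over $(f^\star,G)$ the base procedure has success probability at least $\varepsilon$.

*Analysis.* Condition on $\mathcal D_n$, on the wrapper's randomness, and on which observed covariates lie in $G$. With probability at least $4\delta$, at most $h-k$ distinct observed covariates lie in $G$. Suppose this occurs.

Consider the calls that the wrapper would make if every answer were the constant $1$. These calls are fixed by the conditioning. A call with $j$ unobserved covariates succeeds only if all $j$ are correctly labeled and at least $k$ of them lie in $G$. This requires $j\ge k$, and has probability at most
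$$
\Lambda^{-j}\binom jk\zeta^k\le\Big(\frac{2\zeta}\Lambda\Big)^k\le\Big(\frac{L}{32\Lambda\eta^2m}\Big)^k .
$$
There are at most $(16\Lambda\eta^2m/L)^k$ calls, so all of them fail with conditional probability at least $1/2$. Hence, with probability at least $2\delta$, the wrapper receives only constant answers.

The output that it would produce from these answers depends only on $\mathcal D_n$ and its own randomness. The unobserved labels are independent and uniform. So that output, and also the constant predictor, have risk above $1/4$ with probability $1-o(1)$.

The failure probability averaged over $(f^\star,G)$ is thus at least $2\delta-o(1)$. For large $U$, some $(f^\star,G)$ has both base success probability at least $\varepsilon$ and failure probability greater than $\delta$. ∎

### 5.3 Proof of Theorem 3

Let $W_j(m)$ be the smallest risk in $\mathcal L_j(\mathcal D)$ when $\mathcal D$ consists of $m$ i.i.d. draws from $P_0$. Risks are still computed under $P$. Define
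$$
q_j(m)=\inf\{r:\mathbb P(W_j(m)\le r)\ge\delta\},\qquad r_j(n)=\min_{m\le n_j}q_j(m),\qquad R_p^{\rm det}(n)=\frac1K\sum_{j=1}^Kr_j(n).
$$
These quantities are nonrandom and take values in $[0,\infty]$. Each $n_j$ is non-decreasing in $n$, so $r_j$ and $R_p^{\rm det}$ are non-increasing.

By the definition of a quantile, $W_j(n_j)\ge q_j(n_j)\ge r_j(n)$ with probability at least $1-\delta$.

For an upper bound, let $m\le n_{j-1}\le(1-\eta)n_j$ attain the minimum defining $r_{j-1}(n)$. Let $a(z)$ be the probability that $\mathcal L_{j-1}(z)$ contains a predictor of risk at most $r_{j-1}(n)$. Its mean under $P_0^m$ is at least $\delta=\varepsilon$. Theorem 1, applied to $P_0$, shows that $W_j(n_j)\le r_{j-1}(n)$ with probability at least $1-\delta$.

Since $2\delta<1$, the two bounds can hold together, and so $r_j(n)\le r_{j-1}(n)$.

For large $n$, we have $n_0\ge(1-t/2)n-K-1\ge(1-t)n$. Moreover, $n$ draws from $P$ can be coupled to agree with $n$ draws from $P_0$ with probability $1-o(1)$. As $\delta<t$, it follows that $r_0(n)\le B_n$ for large $p$. In particular, $R_p^{\rm det}(n)\le B_n$.

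We now use the cross-validation bound [1, Theorem 1]. It concerns a list $\Xi$ built independently of $n_{\rm te}$ test observations, with risks estimated by the median of means over $\lceil8\log(|\Xi|n^3)\rceil$ batches. Let $W$ be the smallest risk in the list and $\Delta=\sqrt{\log(|\Xi|n)/n_{\rm te}}$. For an absolute constant $c$, with probability at least $1-n^{-3}$, the selected predictor has risk at most
$$
W+2c\widehat\sigma\Delta\qquad\text{and at most}\qquad W\,\frac{1+c\widehat\kappa\Delta}{(1-c\widehat\kappa\Delta)_+}.
$$

Each of our lists has at most $\{(n+1)\max_{m\le n}M_m\}^K$ members, which is polynomial in $p$. Also $n_{\rm te}\ge\eta n$. Hence $\Delta\to0$. On the event $W\le B_n$, either loss condition makes the selection error tend to zero in probability.

Combining these facts, with probability at least $1-2K\delta-o(1)=1-t/2-o(1)$,
$$
r_j(n)\le R(\widehat f_j)\le r_{j-1}(n)+t\qquad\text{for all }1\le j\le K. \tag{9}
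$$
Averaging over $j$, the gaps telescope:
$$
0\le R(\widetilde f^{\rm mon})-R_p^{\rm det}(n)\le\frac{r_0(n)-r_K(n)}K+t\le t(B_n+1).\qquad∎
$$

### 5.4 Proof of Theorem 4

Let $r>V_\varepsilon(\gamma)$, and let $\widetilde f$ be an efficient procedure attaining risk $r$ as in the definition of $V_\varepsilon(\gamma)$. Put $m=\lfloor p/\gamma\rfloor$ and $n=\lfloor p/\gamma'\rfloor$. Choose a rational $\eta\in(0,1/2]$ with $(1-\eta)^2>\gamma'/\gamma$, and let $n_{\rm tr}=\lfloor(1-\eta)n\rfloor$. Then $m\le(1-\eta)n_{\rm tr}$ for large $p$.

Build the list $\mathcal L_1(\mathcal D_{n_{\rm tr}})$ with this $\eta$. In (2), replace $\varepsilon$ by $\varepsilon/2$ and $\delta$ by $(1-\varepsilon')/2$, and round the number of fits up to a fixed power of $p$. Building the list takes polynomial time.

For large $p$, the base procedure succeeds with probability at least $\varepsilon/2$ on $m$ draws from $P_0$. Theorem 1 and the coupling of $P$ with $P_0$ show that the list contains a predictor of risk at most $r$ with probability at least $(1+\varepsilon')/2-o(1)$, uniformly over $\mathcal P_p$.

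Return the predictor with the smallest average loss on the remaining observations, of which there are at least $\eta n$. Fix $t>0$. By Hoeffding's inequality and a union bound, its risk is at most $r+t$ with probability at least $\varepsilon'$ for all large $p$. Letting $t\downarrow0$ and $r\downarrow V_\varepsilon(\gamma)$ proves the first assertion.

In particular, $V(\gamma')\le V_\varepsilon(\gamma)\le V(\gamma'')$ whenever $\gamma'<\gamma<\gamma''$. The remaining assertions follow. ∎

### 5.5 Proof of Theorem 5

Apply Theorem 1 to a procedure attaining $n^*(r,\varepsilon)$, with failure probability $\delta/2$ and
$$
\eta=\min\Big\{\frac12,\ \frac1t\sqrt{\frac{L'}m}\Big\},\qquad\tau=\eta t^2,\qquad n_{\rm tr}=\Big\lceil\frac m{1-\eta}\Big\rceil\le m+\frac{2\sqrt{mL'}}t+1 .
$$
Here $b\le C\log(e\Lambda/t)/\eta$ and $1/\eta\le2+t\sqrt{m/L'}$. Hence
$$
\log M\le C\big(m\eta t^2+L'/\eta\big)\le C'\big(t\sqrt{mL'}+L'\big).
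$$

Take $n_{\rm te}=\lceil2t^{-2}\log(4M/\delta)\rceil$ further observations. By Hoeffding's inequality, all $M$ empirical risks are within $t/2$ of the true risks with probability at least $1-\delta/2$. The empirical minimizer therefore has risk at most $r+t$ with probability at least $1-\delta$, for every $P\in\mathcal P$. Adding $n_{\rm tr}$ and $n_{\rm te}$ gives the stated bound. ∎
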